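# Eigenstate Entanglement Entropy in the Localized Regime of Power-Law Random Banded Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The power-law random banded matrix model describes free fermions in a chain with Gaussian hoppings that decay with distance as $r^{-\alpha}$. Deep in its delocalized regime, the average eigenstate entanglement entropy was found numerically to follow the volume law of random quadratic Hamiltonians. We determine the disorder average of this entropy in the localized regime $\alpha>1$, for real hoppings, any fixed bandwidth, and an open chain of $L$ sites cut at a fixed subsystem fraction. For $1<\alpha<2$ we prove that it grows as $L^{2-\alpha}$. We obtain the leading term in closed form, in terms of the subsystem fraction and the integral of the squared density of states. At $\alpha=2$ the growth is logarithmic, and an area law holds only for $\alpha>2$. For $1<\alpha\le2$ the average is typical among eigenstates, and it is asymptotically four times the averaged particle-number variance of the subsystem.

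---

*Introduction.* The entanglement of highly excited eigenstates distinguishes broad classes of many-body Hamiltonians. Random pure states, the reference point for quantum-chaotic systems, are almost maximally entangled [1]. Eigenstates of translationally invariant free fermions typically obey a volume law with a smaller coefficient [2]. Sufficiently strong localization leads to an area law [3,4].

Consider spinless fermions on $L$ sites, and let subsystem A consist of the first $L_A$ sites and B of the rest. We write $S_m$ for the von Neumann entropy of A in the many-body eigenstate $|m\rangle$, and $\bar S=2^{-L}\sum_mS_m$ for its average. Łydżba, Rigol, and Vidmar [5] proposed that random quadratic Hamiltonians have, at subsystem fraction $f=L_A/L\le1/2$,

$$\bar S\simeq\left[\ln2-1-\frac{1-f}{f}\ln(1-f)\right]L_A. \tag{1}$$

This has since been derived for Haar-random eigenvectors (see Ref. [6]).

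One of the tests in Ref. [5] used the power-law random banded matrix (PLRBM) model [7], $\hat H=\sum_{ij}H_{ij}\hat c_i^\dagger\hat c_j$. Here $H$ is real and symmetric, and its entries with $i\le j$ are independent centered Gaussians with standard deviation $\sigma(|i-j|)$, where

$$\sigma(r)=\left[1+(r/\beta)^{2\alpha}\right]^{-1/2}. \tag{2}$$

The localization transition is predicted to occur at $\alpha=1$ [7], and rigorous lower bounds on localization lengths at large bandwidth were obtained in Ref. [8]. Reference [5] found agreement with Eq. (1) at $\alpha=0.2$, and set position-space localized models aside as obeying an area law. We ask what replaces Eq. (1) in the same model when $\alpha>1$.

For ground states, numerical studies point to an area law in this regime [9]. For excited states, Modak and Nag [10] observed subextensive growth with a fitted exponent in algebraically localized chains, including a variant of the PLRBM model. The area-law theorem for all eigenstates in Ref. [4] assumes sufficiently fast decay of eigenfunction correlators. To our knowledge, neither a proof of the growth exponent nor a counterpart of Eq. (1) has been available.

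Our main result is the following. Fix $\alpha>1$ and $\beta>0$, and let $L\to\infty$ with $L_A/L\to f\in(0,1)$. The disorder average $\mathbb E\bar S$ then satisfies

$$
\mathbb E\bar S=
\begin{cases}
[\kappa+o(1)]\,\dfrac{f^{2-\alpha}+(1-f)^{2-\alpha}-1}{(\alpha-1)(2-\alpha)}\,L^{2-\alpha}, & 1<\alpha<2,\\[2mm]
[\kappa+o(1)]\,\ln L, & \alpha=2,\\[1mm]
O(1), & \alpha>2,
\end{cases} \tag{3}
$$

where

$$\kappa=\sqrt{2\pi}\,\beta^\alpha\int\rho(E)^2\,dE$$

and $\rho$ is the single-particle density of states per site in the thermodynamic limit. The function $\rho$ exists and is bounded, so $0<\kappa<\infty$.

The mechanism is the resonance of distant orbitals. Counting resonances scale by scale is Levitov's idea [11]. It was developed for the critical PLRBM model at small bandwidth by Mirlin and Evers [12], and a rigorous scale-by-scale analysis of a hierarchical analog appears in Ref. [13]. We prove that this counting gives the exact leading term of the entropy at every bandwidth, even when the short hoppings are strong. The derivation uses three lemmas, which are proved in the Supplemental Material below.

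*Derivation of Eq. (3).* Let $P$ be the projection onto the sites of A, and let $\psi_q$ be the eigenvectors of $H$. An eigenstate corresponds to the projection $Q=\sum_qn_q\psi_q\psi_q^T$ with $n_q\in\{0,1\}$. Averaging over eigenstates, denoted by an overline, makes the $n_q$ independent fair bits. The entropy is $S_m=\mathrm{Tr}\,h(PQP)$, with $h(x)=-x\ln x-(1-x)\ln(1-x)$ [14].

The matrix $X=PQ(1-P)$ satisfies $XX^T=PQP-(PQP)^2$. Hence

$$S_m=\Phi(X)\equiv\mathrm{Tr}\,\varphi(XX^T),\qquad \varphi\big(x(1-x)\big)=h(x). \tag{4}$$

Since $\varphi'=\ln[(1-x)/x]/(1-2x)$, we have

$$\varphi(0)=0,\qquad 1\le\varphi'(u)\le C\ln(1/u)\quad(0<u\le1/4). \tag{5}$$

Take two orbitals on opposite sides of the cut, detuned by $\omega$ and coupled by $v$. If exactly one of the two hybridized states is filled, the pair contributes the entropy

$$F(\omega,v)=\varphi\!\left(\frac{v^2}{\omega^2+4v^2}\right).$$

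Substituting $\omega=2|v|\cot\vartheta$ and integrating by parts twice gives

$$\int F(\omega,v)\,d\omega=2|v|\int_0^\pi\cos\vartheta\,\ln\cot\frac\vartheta2\,d\vartheta=2\pi|v|. \tag{6}$$

This integral fixes the constant in Eq. (3).

We use the following conventions at a large length scale $\ell$. All estimates are uniform in $L$, $L_A$, and the positions of the sites involved.

- An event is *overwhelmingly likely* if its complement has probability $O(\ell^{-D})$ for every $D$.
- A quantity is *negligible* if, for every $D$, it is overwhelmingly likely to be smaller than $\ell^{-D}$.
- We write $x\prec y$ for $x\le\ell^{o(1)}y$.

All entropies and counts at scale $\ell$ are bounded by a power of $\ell$. Their expectations can therefore be computed on overwhelmingly likely events.

We also need a continuity estimate. Let $X,X'$ have dimension at most $\ell^2$ and norm at most $1/2$, and let $\Delta=\|X-X'\|_2$ be their Hilbert–Schmidt distance. For every $D$,

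$$|\Phi(X)-\Phi(X')|\le C_D\ln\ell\left[\Delta^2+\Delta\sqrt{\Phi(X)}\right]+\ell^{-D}. \tag{7}$$

Indeed, Eq. (5) gives $|\varphi(u)-\varphi(u')|\le C_D\ln\ell\,|u-u'|+\ell^{-D-2}$. By Mirsky's inequality, the ordered singular values obey $\sum_i(y_i-y_i')^2\le\Delta^2$. Thus $\sum_i|y_i^2-y_i'^2|\le\Delta^2+2\Delta\|X\|_2$, and $\|X\|_2^2\le\Phi(X)$.

We now switch on the hoppings in order of length. Let $H^r_\Lambda$ be the restriction of $H$ to an interval $\Lambda$, with all bonds of length at least $r$ removed. The *center* of an eigenvector is a site at which its modulus is largest.

**Lemma 1.** *Let $\Lambda'\subset\Lambda$ be intervals of at most $r^2$ sites, and let $\xi_r=r\ln^2r$. At scale $r$ the following hold.*

*(a) All eigenvectors of $H^r_\Lambda$ are negligible farther than $\xi_r$ from their centers.*

*(b) Every eigenpair of $H^r_\Lambda$ or $H^r_{\Lambda'}$ centered farther than $2\xi_r$ from $\Lambda\setminus\Lambda'$ differs negligibly from an eigenpair of the other matrix.*

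Let $\Lambda_\ell$ consist of the sites within $\ell\ln^3\ell$ of the cut, and let $s(\ell)$ be the value of $\mathbb E\bar S$ for $H^\ell_{\Lambda_\ell}$. For large $\ell\ge L$ this is the quantity in Eq. (3). We will prove the recursion

$$s(2\ell)-s(\ell)=\mathcal R(\ell)+o(\ell^{2-\alpha})+O\!\left(\ell^{-c}\sqrt{\ell^{2-\alpha}s(\ell)}\right), \tag{8}$$

where $c>0$ and

$$\mathcal R(\ell)=\sqrt{2\pi}\,\|\rho\|_2^2\sum_{\substack{x\in A,\ y\in B\\ \ell\le y-x<2\ell}}\sigma(y-x)=O(\ell^{2-\alpha}).$$

Equation (3) follows from it. First, Eq. (8) implies $\sqrt{s(2\ell)}\le\sqrt{s(\ell)}+C\ell^{1-\alpha/2}$. Iterating from a fixed large scale shows that $s$ is bounded for $\alpha>2$, which is the area law. It also gives $s=O(\ln^2\ell)$ for $\alpha=2$ and $s=O(\ell^{2-\alpha})$ for $\alpha<2$.

For $\alpha\le2$ the last term of Eq. (8) is therefore $o(\ell^{2-\alpha})$. Summing over dyadic $\ell<L$ gives

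$$\mathbb E\bar S=[1+o(1)]\sqrt{2\pi}\,\|\rho\|_2^2\sum_{x\in A,\ y\in B}\sigma(y-x). \tag{9}$$

For $\alpha=2$ the sum is asymptotic to $\beta^2\ln L$. For $\alpha<2$ it is asymptotic to $\beta^\alpha L^{2-\alpha}\int_0^fdx\int_f^1dy\,(y-x)^{-\alpha}$, and this integral is the function of $f$ in Eq. (3).

*Resonant pairs.* It remains to prove Eq. (8). Set

$$\tau=\frac{\alpha-1}{7\alpha},\quad r=\ell^{1-\tau},\quad \xi=\xi_r,\quad \Lambda=\Lambda_{2\ell},\quad \mathcal E=\ell^{2-\alpha-\tau}.$$

For $j=1,2$, let $s_j$ be the value of $\mathbb E\bar S$ for $H_\Lambda^{j\ell}$. By definition $s_2=s(2\ell)$.

In $X=\sum_qn_qP\psi_q\psi_q^T(1-P)$, only eigenvectors that reach both sides of the cut contribute. By Lemma 1 with range $\ell$, these agree up to negligible errors for $H^\ell_\Lambda$ and $H^\ell_{\Lambda_\ell}$. Equation (7) then shows that $s_1-s(\ell)$ is smaller than any power of $1/\ell$.

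We expand both Hamiltonians around the same matrix of shorter range,

$$H_\Lambda^{j\ell}=M+V^{(j)},\qquad M=H^r_\Lambda.$$

Each $V^{(j)}$ is independent of $M$. Let $\mu_a$, $\phi_a$, and $x_a$ be the eigenvalues, eigenvectors, and centers of $M$. We drop the index $j$ when a statement holds for both values.

Write $V_{ab}=\phi_a^TV\phi_b$ and $\tilde\mu_a=\mu_a+V_{aa}$. For $a\ne b$, define

$$T_{ab}=\begin{pmatrix}\tilde\mu_a&V_{ab}\\V_{ab}&\tilde\mu_b\end{pmatrix},\qquad F_{ab}=F(\tilde\mu_a-\tilde\mu_b,V_{ab}).$$

Put $\epsilon=r^{-\alpha}\ln\ell$ and $\delta=(\epsilon^2/\ell)^{1/3}$. Divide the spectrum of $M$ into *clusters* by cutting at every gap larger than $\delta$. Define an orthonormal basis $\chi_a$ by diagonalizing $T_{ab}$ in each two-level cluster $\{a,b\}$, and by setting $\chi_a=\phi_a$ in all other clusters.

**Lemma 2.** *(a) The eigenvectors $\psi_a$ of $M+V$ can be labeled, and their signs chosen, so that $\mathbb E\sum_a\|\psi_a-\chi_a\|^2\prec\mathcal E$.*

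*(b) The sum of $F_{ab}$ over all pairs $\{a,b\}$ that are not clusters has expectation $\prec\mathcal E$.*

*(c) Negligible changes of the matrices $T_{ab}$ change their eigenvectors and the numbers $F_{ab}$ negligibly.*

Resonances between two given locations are measured by

$$Z_{xy}=\sum_{a\ne b}\phi_a(x)^2\phi_b(y)^2F_{ab}.$$

**Lemma 3.** *Let $x,y\in\Lambda$ with $|x-y|\ge\ell/2$. Then $\mathbb EZ^{(j)}_{xy}\le C\ell^{-\alpha}$, and $Z^{(j)}_{xy}$ is negligible if $|x-y|>j\ell+8\xi$. If $|x-y|<j\ell-8\xi$ and both sites are farther than $4\xi$ from the ends of $\Lambda$, then*

$$\mathbb EZ^{(j)}_{xy}=\left[2\sqrt{2\pi}\,\|\rho\|_2^2+o(1)\right]\sigma(|x-y|).$$

Call a pair of sites with $|x-y|\ge\ell/2$ *marginal* in either of two cases: one of the sites is within $8\xi$ of the cut or of an end of $\Lambda$, or $|x-y|$ is within $8\xi$ of $\ell$ or $2\ell$. There are $\prec\xi\ell$ marginal pairs, so

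$$\mathbb E\sum_{\rm marginal}\left(Z^{(1)}_{xy}+Z^{(2)}_{xy}\right)\prec\xi\ell^{1-\alpha}\prec\mathcal E. \tag{10}$$

Define $X_j'$ and $s_j'$ as $X$ and $s_j$, with $\chi_a^{(j)}$ in place of the true eigenvectors. This replacement changes $X$ by at most $2(\sum_a\|\psi_a-\chi_a\|^2)^{1/2}$ in Hilbert–Schmidt norm. Lemma 2(a), Eq. (7), and the Cauchy–Schwarz inequality give

$$|s_j-s_j'|\prec\mathcal E+\sqrt{\mathcal E\min(s_j,s_j')}. \tag{11}$$

Call a level *central* if its center is within $\xi$ of the cut. By Lemma 1(a), every other $\phi_a$ lies in A or in B up to a negligible error. We denote the two sets of noncentral levels by $\mathsf A$ and $\mathsf B$.

Let $Y_j$ be the part of $X_j'$ that comes from clusters containing a central level. Among the other clusters, only pairs with $a\in\mathsf A$ and $b\in\mathsf B$ contribute more than negligibly. Each contributes a multiple of $\phi_a\phi_b^T$. Up to negligible errors, the row and column spaces of these terms are orthogonal to those of one another and of $Y_j$. Therefore, again up to a negligible error,

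$$\Phi(X_j')=\Phi(Y_j)+\sum_{\substack{\text{clusters }\{a,b\}\\a\in\mathsf A,\ b\in\mathsf B}}(n_a-n_b)^2F^{(j)}_{ab}. \tag{12}$$

We do not evaluate the first term, because it almost cancels between $j=1$ and $j=2$. If $|x_a-x_b|<\ell-2\xi$, then $T_{ab}^{(2)}-T_{ab}^{(1)}$ is negligible. By Lemma 2(c), such a cluster gives the same contribution for both $j$, up to a negligible error, once the labels are matched.

For a more distant pair, label the $\chi$'s so that they arise from $\phi_a,\phi_b$ by a rotation through an angle $|\vartheta|\le\pi/4$. Then $\sin^2\vartheta\le2\sin^2\vartheta\cos^2\vartheta\le2F_{ab}$. It follows that $\|Y_2-Y_1\|_2^2$ is bounded, up to a negligible error, by

$$C\sum_{a\text{ central}}\ \sum_{b:\,|x_a-x_b|\ge\ell-2\xi}\left(F_{ab}^{(1)}+F^{(2)}_{ab}\right).$$

Insert $1=\sum_{x,y}\phi_a(x)^2\phi_b(y)^2$. By Lemma 1(a), only marginal pairs of sites contribute. Equations (10) and (7) then give

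$$\mathbb E\,\overline{|\Phi(Y_2)-\Phi(Y_1)|}\prec\mathcal E+\sqrt{\mathcal Es_1'}. \tag{13}$$

In the second term of Eq. (12), $\overline{(n_a-n_b)^2}=1/2$. Lemma 2(b) lets us sum over all $a\in\mathsf A$ and $b\in\mathsf B$ at an expected cost $\prec\mathcal E$. Pairs with $|x_a-x_b|<\ell-2\xi$ again drop out of the difference between $j=2$ and $j=1$.

The same insertion turns the remaining difference into

$$\frac12\sum_{\substack{x\in A\cap\Lambda,\ y\in B\cap\Lambda\\ y-x\ge\ell}}\left(Z^{(2)}_{xy}-Z^{(1)}_{xy}\right).$$

The error is bounded by Eq. (10), since the conditions on $(x_a,x_b)$ and on $(x,y)$ can disagree only for marginal pairs. By Lemma 3, the expectation of this expression is $\mathcal R(\ell)+o(\ell^{2-\alpha})$.

Thus $s_2'-s_1'=\mathcal R(\ell)+o(\ell^{2-\alpha})$, up to the error in Eq. (13). Together with Eq. (11), this first gives $s_1',s_2'\le C(s_1+\ell^{2-\alpha})$. Substituting these bounds into Eqs. (11) and (13) proves Eq. (8) with $c=\tau/3$. ∎

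*Typicality and particle-number fluctuations.* For every number-conserving quadratic Hamiltonian, the variance over the Slater eigenstates $|m\rangle$ satisfies

$$\overline{S^2}-\bar S^2\le\bar S\ln2. \tag{14}$$

To see this, write $S_m=\mathrm{Tr}\,h(QPQ)$. This is the entropy of the set of modes $\{q:n_q=1\}$ in the pure state with A full and B empty, a known duality [15]. By subadditivity and purity, flipping $n_q$ changes $S_m$ by at most $h(p_q)$, where $p_q=\psi_q^TP\psi_q$.

We use the standard bounds $4\ln2\,p(1-p)\le h(p)\le2\ln2\sqrt{p(1-p)}$. The Efron–Stein inequality bounds the variance by

$$\frac14\sum_qh(p_q)^2\le(\ln2)^2\sum_qp_q(1-p_q).$$

On the other hand, $\bar S\ge4\ln2\,\overline{\|X\|_2^2}=\ln2\sum_qp_q(1-p_q)$. This proves Eq. (14).

For $1<\alpha\le2$, it follows that $\mathbb E\,\overline{|S_m-\bar S|}=o(\mathbb E\bar S)$. In this sense the eigenstate average is also the typical value.

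The derivation of Eq. (3) used only the properties (5) of $\varphi$ and the value of the integral (6). It therefore applies to two further quantities.

- The variance of the particle number in A corresponds to $\varphi(u)=u$. The integral is $\pi|v|/2$.
- The second Rényi entropy $S^{(2)}$ corresponds to $\varphi(u)=-\ln(1-2u)$. The integral is $2\pi(2-\sqrt2)|v|$.

For $1<\alpha\le2$, and all $\beta>0$ and $f\in(0,1)$, we obtain

$$\frac{\mathbb E\bar S}{\mathbb E\,\overline{\mathrm{Var}\,\hat N_A}}\to4,\qquad\frac{\mathbb E\bar S^{(2)}}{\mathbb E\bar S}\to2-\sqrt2. \tag{15}$$

For comparison, the first ratio is $\pi^2/3$ in a Fermi sea [16].

Equation (15) also has a dynamical meaning. Prepare A full and B empty. The infinite-time average of the particle number in B is $\sum_qp_q(1-p_q)=4\,\overline{\mathrm{Var}\,\hat N_A}$. For $1<\alpha\le2$, the mean number of particles that cross the cut is therefore asymptotically equal to $\mathbb E\bar S$.

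*Summary.* We determined the disorder-averaged eigenstate entanglement entropy of the real PLRBM model with open boundaries, for every $\alpha>1$ and every fixed bandwidth. Within this regime, the area law holds exactly when $\alpha>2$. For $1<\alpha<2$, the counterpart of Eq. (1) is proportional to $L_A^{2-\alpha}+(L-L_A)^{2-\alpha}-L^{2-\alpha}$. The short hoppings affect its amplitude only through $\int\rho^2$, and they do not affect the ratios in Eq. (15).

As $\alpha\to1^+$, the function of $f$ in Eq. (3) tends to $h(f)$. This suggests a volume law with a binary-entropy profile at the critical point when $\beta$ is small. Our proof does not cover $\alpha\le1$, and it does not address fluctuations of $\bar S$ between disorder realizations.

---

## Supplemental Material

### S1. Standard estimates

Let $K=K_0+\mathrm{diag}(v_i)$ be a real symmetric $n\times n$ matrix. Here $K_0$ is fixed and the $v_i$ are independent, with densities bounded by $d_i$. Let $J$ be a Borel set. Spectral averaging [17] states that

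$$\mathbb E_{v_i}\,[\mathbf 1_J(K)]_{ii}\le d_i|J|. \tag{S1}$$

Let $N_J$ count the eigenvalues in an interval $J$. If the $v_i$ are standard Gaussians, the Wegner and generalized Minami estimates [17,18] state that

$$\mathbb E\,[N_J(N_J-1)\cdots(N_J-k+1)]\le C_k(n|J|)^k,\qquad k\ge1. \tag{S2}$$

Both bounds are uniform in $K_0$. They apply to our matrices after conditioning on the off-diagonal entries.

Let $V$ be symmetric, with independent centered entries of variance at most $\sigma_0^2$ on and above the diagonal. For fixed matrices $B,B'$, expanding the square gives

$$\mathbb E\|BVB'\|_2^2\le2\sigma_0^2\|B\|_2^2\|B'\|_2^2. \tag{S3}$$

Finally, in an interval of size polynomial in $\ell$, it is overwhelmingly likely that $|H_{ij}|\le\sigma(|i-j|)\ln\ell$ for all $i,j$. Since $\sigma$ is summable, all restrictions and truncations of $H$ then have norm at most $C\ln\ell$.

### S2. Proof of Lemma 1

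We combine fractional moments [19] with the familiar use of rare barriers in one dimension [20]. Fix $\gamma$ with $1<2\gamma<\alpha$, and put $\nu=\alpha-2\gamma$. Choose $\zeta\in(1/2,1)$ with $2\gamma\zeta>1$.

*A weighted resolvent bound.* Let $K$ be as in Sec. S1, with standard Gaussian $v_i$. Let $W$ be diagonal, with entries $w_i\ge0$ satisfying $\sum_iw_i^{2\zeta}\le C$. Put $\Gamma=W(K-E)^{-1}W$. Averaging only over the $v_i$ in the support of $W$, we claim that the trace norm obeys

$$\mathbb E\|\Gamma\|_1^{1/2}\le C. \tag{S4}$$

On that support, the Schur complement formula writes $\Gamma^{-1}$ as a fixed symmetric matrix plus $\mathrm{diag}(v_i/w_i^2)$. Let $N(t)$ count the singular values $y_k$ of $\Gamma$ above $t$. Equation (S1) gives

$$\mathbb EN(t)\le\sum_i\min(1,2w_i^2/t)\le Ct^{-\zeta}.$$

Moreover, $\|\Gamma\|_1^{1/2}\le1+\sum_k\min(y_k,\sqrt{y_k})$. The expectation of this sum is at most $C\int_0^1t^{-\zeta}dt+C\int_1^\infty t^{-\zeta-1/2}dt$, which is finite.

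*Weak cuts.* Let $R$ be a large constant, to be chosen below. Call a half-integer $c$ *weak* if $\sum|H_{ij}|\le R^{-\alpha}$, where the sum is over bonds of length less than $R$ that cross $c$.

This has probability bounded below by a positive constant depending on $R$. The events are independent for cuts at least $R$ apart. It is thus overwhelmingly likely that every subinterval of length $r$ contains a weak cut. We condition on such a configuration of the bonds of lengths $1,\dots,R-1$.

Fix an energy $E$ and sites $x,y$ with $x-y>\xi_r$. The opposite order is symmetric. Delete site $y$ from $H^r_\Lambda$, and let $G$ be the resolvent of the remaining matrix at $E$. Let $z$ be the deleted column without its diagonal entry, and set $g=Gz$. We first show that $g(x)$ is negligible, uniformly in $E$.

Choose weak cuts $y+r<c_0<\dots<c_N<x$, with spacings between $2r$ and $3r$ and with $N=\lfloor\frac14\ln^2r\rfloor$. Let $G_k$ be the resolvent of the part to the left of $c_k$, and put $g_k=G_kz$, extended by zero. Define diagonal weights and amplitudes by

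$$w_k(i)=\left(|i-c_k|+\tfrac12\right)^{-\gamma}\mathbf 1(|i-c_k|<r),\qquad a_k=\|w_kg_k\|.$$

Let $\mathcal F_k$ be generated by the conditioned bonds and by all entries with both indices to the left of $c_k$.

*Crossing one cut.* Let $U_k$ contain the bonds that cross $c_k$. The resolvent identity gives $g_{k+1}=g_k-G_{k+1}U_kg_k$. Set

$$W=w_k+w_{k+1},\qquad \Gamma=WG_{k+1}W,\qquad u=w_kg_k,\qquad \tilde U=w_k^{-1}U_kw_k^{-1}.$$

Here $W$ is restricted to the left of $c_{k+1}$, and $w_k$ is inverted on its support. Since $w_{k+1}g_k=0$, we have $a_{k+1}\le\|\Gamma\tilde Uu\|$.

Split $\tilde U=\tilde U_0+\sum_n\tilde U_n$. The part $\tilde U_0$ contains the bonds shorter than $R$. For $n=R,2R,4R,\dots$, the part $\tilde U_n$ contains those with length in $[n,2n)$.

Because the cut is weak, $\|\tilde U_0\|\le R^{-\nu}$. The matrix $\tilde U_n$ has $O(n^2)$ Gaussian entries, each with standard deviation at most $Cn^{-\nu}$.

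Let $\Gamma_n$ be $\Gamma$ computed without the bonds of $\tilde U_n$, and put $B=|\Gamma_n|^{1/2}$. The pair $(B,u)$ is independent of $\tilde U_n$. Iterating $\Gamma=\Gamma_n-\Gamma\tilde U_n\Gamma_n$ up to order $p_0=\lceil1/\nu\rceil$ yields

$$\Gamma\tilde U_nu=-\sum_{p=1}^{p_0}(-\Gamma_n\tilde U_n)^pu+\Gamma\tilde U_n(-\Gamma_n\tilde U_n)^{p_0}u.$$

The terms satisfy

$$\|(\Gamma_n\tilde U_n)^pu\|\le\|B\|_2\,\|B\tilde U_nB\|_2^{p-1}\,\|B\tilde U_nu\|.$$

By Eqs. (S3) and (S4), each of the five variables

$$\|\Gamma\|,\quad\|B\|_2^2,\quad\frac{n^\nu\|B\tilde U_nB\|_2}{\|B\|_2^2},\quad\frac{n^\nu\|B\tilde U_nu\|}{\|B\|_2\|u\|},\quad n^{\nu-1}\|\tilde U_n\|_2$$

has a bounded moment of order $1/2$ conditionally on $\mathcal F_{k-1}$. We read $0/0$ as $0$.

Hence $\|\Gamma\tilde U_nu\|/a_k$ is at most $n^{-\nu}$ times a fixed polynomial in these variables. For the remainder term, this uses $n^{1-\nu-p_0\nu}\le n^{-\nu}$.

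Apply Hölder's inequality and sum over $n$. For some $s\in(0,1/2]$, the ratio $t_k=a_{k+1}/a_k$ then satisfies

$$\mathbb E[t_k^s\,|\,\mathcal F_{k-1}]\le CR^{-\nu s}.$$

Neither $C$ nor $s$ depends on $R$. We choose $R$ so that the right side is at most $e^{-2}$.

*Iteration.* The variable $t_k$ is $\mathcal F_{k+1}$-measurable. We can therefore condition successively in the products over even $k$ and over odd $k$. The Cauchy–Schwarz inequality then gives

$$\mathbb E\prod_{k=1}^{N-1}t_k^{s/2}\le e^{-(N-1)},$$

so $\prod_kt_k$ is negligible. One more resolvent identity gives

$$|g(x)|\le r^\gamma\|G\|\,\|U_N\|\,\|G_1\|\,\|z\|\prod_{k=1}^{N-1}t_k.$$

By Eq. (S2), each resolvent norm exceeds $t$ with probability at most $Cr^2/t$. Thus $g(x)$ is negligible.

*Eigenvectors.* An eigenvector $\psi$ whose eigenvalue $\lambda$ is not an eigenvalue of the deleted matrix satisfies $\psi(x)=-\psi(y)g(x)$, with $g$ evaluated at $E=\lambda$. The function $g$ does not depend on $H_{yy}$. Equation (S1), which also shows that the exceptional energies carry no weight, gives

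$$\mathbb E\sum_{|\lambda_q|\le r}\psi_q(y)^2\,\mathbf 1\big(|\psi_q(x)|>r^{-D}\big)\le\int_{-r}^r\mathbb P\big(|g(x)|>r^{-D}\big)\,dE.$$

The right side is smaller than any power of $1/r$. An eigenvector centered at $y$ has $\psi(y)^2\ge r^{-2}$. A union bound over $x$ and $y$ proves (a).

By (a), an eigenpair as in (b), restricted or extended by zero, solves the other eigenvalue equation with a negligible residual. By Eq. (S2), the other matrix has a gap smaller than $t$ in $[-r,r]$ with probability at most $Cr^5t$. The residual divided by the smallest gap is therefore negligible. This proves (b). ∎

### S3. Proof of Lemma 2

Our choices give $\epsilon\ell\prec\ell^{-6(\alpha-1)/7}$. Hence $\epsilon/\delta$ and $\delta\ell$ are bounded by negative powers of $\ell$, and

$$\ell^3\delta^2=\ell^2\epsilon^2/\delta=\ell(\epsilon\ell)^{4/3}\prec\mathcal E.$$

Given $M$, each $V_{ab}$ is a centered Gaussian with standard deviation at most $Cr^{-\alpha}$. It is overwhelmingly likely that all $|V_{ab}|\le\epsilon$.

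*Counting levels.* Write $\omega_{ab}=\mu_a-\mu_b$. Cover $[-C\ln\ell,C\ln\ell]$ by overlapping intervals and apply Eq. (S2). This gives three facts about the levels in that range.

1. The expected number of pairs with $|\omega_{ab}|\le t$ is $\prec\ell^2t$, uniformly in $t>0$.
2. The expected number of triples of diameter at most $2\delta$ is $\prec\ell^3\delta^2$.
3. For every $\tau'>0$, it is overwhelmingly likely that no interval of length $1/\ell$ contains more than $\ell^{\tau'}$ levels.

Fact 1 implies

$$\mathbb E\sum_{|\omega_{ab}|>\delta}\frac{\epsilon^2}{\omega_{ab}^2}\prec\frac{\ell^2\epsilon^2}{\delta}\prec\mathcal E. \tag{S5}$$

A centered Gaussian of any variance has density at most $1/|\omega|$ at distances at least $|\omega|/2$ from zero. We apply this to $V_{aa}-V_{bb}$. Given $M$, the expectation of $\min[1,t^2/(\tilde\mu_a-\tilde\mu_b)^2]$ is then at most $C\min(1,t/|\omega_{ab}|)$. For $t$ bounded below by a fixed power of $1/\ell$, Fact 1 gives

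$$\mathbb E\sum_{a\ne b}\min\left[1,\frac{t^2}{(\tilde\mu_a-\tilde\mu_b)^2}\right]\prec\ell^2t. \tag{S6}$$

*Part (c).* The gap $\Omega_{ab}$ of $T_{ab}$ is at least $|\tilde\mu_a-\tilde\mu_b|$. By Eq. (S6), a negligible quantity remains negligible after division by $\min\Omega_{ab}$. The eigenvectors, and hence $V_{ab}^2/\Omega_{ab}^2$, change negligibly. By Eq. (5), so does $F_{ab}$.

*Part (b).* A pair with $|\omega_{ab}|\le\delta$ that is not a cluster belongs to a triple of diameter at most $2\delta$. These pairs are controlled by Fact 2. For $|\omega_{ab}|>\delta$, we have $F_{ab}\le\varphi(4\epsilon^2/\omega_{ab}^2)\prec\epsilon^2/\omega_{ab}^2$, and Eq. (S5) applies.

*Part (a).* By Fact 3 and $\delta\ell\le1$, for all real $\lambda$,

$$\sum_{b:\,|\lambda-\mu_b|\ge\delta/2}\frac{\epsilon}{|\lambda-\mu_b|}\le\theta\equiv\ell^{2\tau'}\frac\epsilon\delta.$$

Here $\tau'$ is arbitrarily small, so $\theta\to0$.

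Let $(\lambda,\psi)$ be a normalized eigenpair of $M+tV$ with $0\le t\le1$. Write $u_b=\phi_b^T\psi$. The eigenvalue equation gives

$$|u_b|\le\frac{\epsilon\|u\|_1}{|\lambda-\mu_b|}. \tag{S7}$$

If $\lambda$ were at least $\delta/2$ from every level, summing this would give $\|u\|_1\le\theta\|u\|_1$, which is impossible.

The open $\delta/2$-neighborhoods of different clusters are disjoint. By continuity in $t$, the neighborhood of a cluster $\mathcal C$ contains exactly $|\mathcal C|$ eigenvalues of $M+V$. We assign their eigenvectors to $\mathcal C$. By Fact 2, clusters with at least three levels contribute $\prec\mathcal E$ to the expected error.

Now let $|\mathcal C|\le2$, and let $u_{\rm out}$ be the part of $u$ outside $\mathcal C$. Equation (S7) gives $\|u_{\rm out}\|_1\le\theta\|u\|_1$. Hence $\|u\|_1\le2$, and

$$\|u_{\rm out}\|_2^2\le16\epsilon^2\sum_{b\notin\mathcal C}\mathrm{dist}(\mu_b,\mathcal C)^{-2}.$$

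By Eq. (S5), these errors have total expectation $\prec\mathcal E$. This settles the one-level clusters.

For $\mathcal C=\{a,b\}$, the part of $u$ inside the cluster obeys $\|(T_{ab}-\lambda)u_{\rm in}\|\le3\epsilon\theta$. One eigenvalue of $T_{ab}$ is at least $\Omega_{ab}/2$ from $\lambda$. Up to sign, $\psi$ is therefore within

$$C\left[\|u_{\rm out}\|_2+\min(1,\epsilon\theta/\Omega_{ab})\right]$$

of the eigenvector that belongs to the other eigenvalue.

When this bound is small, orthogonality forces the two vectors assigned to $\mathcal C$ to approximate different eigenvectors of $T_{ab}$. Otherwise any labeling satisfies the bound with a larger constant.

Equation (S6) with $t=\epsilon\theta$ bounds the remaining expected error by $\ell^{2\tau'+o(1)}\ell^2\epsilon^2/\delta$. Since $\tau'$ is arbitrary, (a) follows. ∎

### S4. Density of states and proof of Lemma 3

*Existence of $\rho$.* Let $\rho^{(n)}$ be the mean normalized eigenvalue distribution of a chain of $n$ sites. By the Hoffman–Wielandt inequality, changing a random $n\times n$ symmetric matrix by $K$ moves this distribution by at most $(\mathbb E\|K\|_2^2/n)^{1/2}$ in the Wasserstein distance $W_1$.

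For $\alpha>1$, the sum $\sum_dd\,\sigma(d)^2$ converges. Cutting a long chain into pieces of length $\ell$ therefore gives

$$\limsup_{n\to\infty}W_1(\rho^{(n)},\rho^{(\ell)})\le C\ell^{-1/2}.$$

The sequence is Cauchy, and its limit $\rho$ satisfies $W_1(\rho,\rho^{(\ell)})\le C\ell^{-1/2}$. By Eq. (S1), $\rho$ has a density bounded by $1$.

*Reduction to independent boxes.* Let $I_x=\Lambda\cap[x-4\xi,x+4\xi]$. By Lemmas 1 and 2(c), $Z_{xy}$ changes negligibly if $a$ and $b$ run instead over the eigenvectors of $H^r_{I_x}$ and $H^r_{I_y}$. We make this replacement.

The measure $\sum_a\phi_a(x)^2\delta_{\tilde\mu_a}$ now depends only on entries inside $I_x$. It is independent of the corresponding measure at $y$. Denote its mean by $\tilde\rho_x$, and denote by $\rho_x$ the mean with $\mu_a$ in place of $\tilde\mu_a$. Equation (S1) gives $\rho_x\le1$.

We use the sample-mean decomposition of a Gaussian potential [21]. The average of the diagonal entries in $I_x$ is a Gaussian of variance $1/|I_x|$. It is independent of their deviations from that average and of the bonds, and it shifts all levels rigidly.

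Both $\rho_x$ and $\tilde\rho_x$ are thus convolutions with this Gaussian. Consequently,

$$\|\rho_x'\|_1\le C\sqrt\xi,\qquad\|\tilde\rho_x-\rho_x\|_\infty\le C\xi\,\mathbb E\max_a|V_{aa}|\le C\xi\epsilon\to0. \tag{S8}$$

*Convergence of the local density.* If $x$ is farther than $4\xi$ from the ends of $\Lambda$, then $\rho_x$ does not depend on $x$. Call it $\rho_*$.

Consider an auxiliary chain of $\ell$ sites. Removing its bonds of length at least $r$ moves its mean eigenvalue distribution by at most $Cr^{1/2-\alpha}\le C\ell^{-1/2}$ in $W_1$.

That distribution is the average of the mean spectral measures at the individual sites. By Lemma 1, after truncation it differs from $\rho_*$ by $O(\xi/\ell)$ on test functions bounded by $1$ with Lipschitz constant at most $\ell$.

Let $\mathsf g_\eta$ be the Gaussian density of width $\eta=\ell^{-1/2+\tau/4}$. Convolving with it and using Eq. (S8), we obtain

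$$\|\rho_*-\rho\|_1\le C\left(\eta\sqrt\xi+\frac\xi\ell+\frac{1}{\eta\sqrt\ell}\right)+\|\rho*\mathsf g_\eta-\rho\|_1\to0.$$

All these functions are uniformly bounded probability densities. Together with Eq. (S8), this gives $\tilde\rho_x\to\rho$ in $L^2$ for such sites.

*The resonance integral.* Condition on all entries inside $I_x$ and inside $I_y$. Then $V_{ab}$ is a centered Gaussian with variance

$$\sum_{i\in I_x,\ i'\in I_y}\phi_a(i)^2\phi_b(i')^2\,\mathrm{Var}\,V_{ii'}.$$

Because the orbitals are normalized, its standard deviation lies between $\sigma_-$ and $\sigma_+$, the smallest and largest standard deviations of the entries of $V$ joining the boxes. This is why the shapes of the orbitals do not enter Eq. (3).

Let $\mathcal K(\omega)=\int\tilde\rho_x(E+\omega)\tilde\rho_y(E)\,dE$, and let $g$ be a standard Gaussian. The function $F$ increases with $|v|$, and the boxes are independent. Hence $\mathbb EZ_{xy}$ lies between the two numbers

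$$\mathbb E_g\int F(\omega,\sigma_\pm g)\,\mathcal K(\omega)\,d\omega=\sigma_\pm\,\mathbb E_g\left[|g|\int F(w,1)\,\mathcal K(\sigma_\pm|g|w)\,dw\right].$$

We have $\mathcal K\le2$ and $\sigma_+\le C\ell^{-\alpha}$, so Eq. (6) gives the general upper bound. If $|x-y|>j\ell+8\xi$, then $\sigma_+=0$, which gives the second assertion.

Under the hypotheses of the last assertion, $\sigma_\pm=[1+O(\xi/\ell)]\,\sigma(|x-y|)$. The $L^2$ convergence above shows that $\mathcal K(\sigma_\pm|g|w)\to\|\rho\|_2^2$ for fixed $g$ and $w$. Dominated convergence, Eq. (6), and $2\pi\,\mathbb E|g|=2\sqrt{2\pi}$ complete the proof. ∎

---

## References

[1] D. N. Page, Phys. Rev. Lett. **71**, 1291 (1993).

[2] L. Vidmar, L. Hackl, E. Bianchi, and M. Rigol, Phys. Rev. Lett. **119**, 020601 (2017).

[3] L. Pastur and V. Slavin, Phys. Rev. Lett. **113**, 150404 (2014).

[4] H. Abdul-Rahman and G. Stolz, J. Math. Phys. **56**, 121901 (2015).

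[5] P. Łydżba, M. Rigol, and L. Vidmar, Phys. Rev. Lett. **125**, 180604 (2020), arXiv:2006.11302.

[6] E. Bianchi, L. Hackl, M. Kieburg, M. Rigol, and L. Vidmar, PRX Quantum **3**, 030201 (2022).

[7] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada, and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[8] J. Fan, F. Yang, and J. Yin, arXiv:2604.12248.

[9] M. Pouranvari and K. Yang, arXiv:1311.4108; D. Chakraborty and N. Angelinos, arXiv:2302.06743.

[10] R. Modak and T. Nag, arXiv:1903.05099.

[11] L. S. Levitov, Europhys. Lett. **9**, 83 (1989); Phys. Rev. Lett. **64**, 547 (1990).

[12] A. D. Mirlin and F. Evers, Phys. Rev. B **62**, 7920 (2000).

[13] P. von Soosten and S. Warzel, Electron. J. Probab. **23**, no. 70 (2018).

[14] I. Peschel, J. Phys. A **36**, L205 (2003).

[15] C. H. Lee, P. Ye, and X.-L. Qi, J. Stat. Mech. (2014) P10023.

[16] I. Klich and L. Levitov, Phys. Rev. Lett. **102**, 100502 (2009); P. Calabrese, M. Mintchev, and E. Vicari, Europhys. Lett. **98**, 20003 (2012).

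[17] F. Wegner, Z. Phys. B **44**, 9 (1981); M. Aizenman and S. Warzel, *Random Operators* (American Mathematical Society, 2015).

[18] N. Minami, Commun. Math. Phys. **177**, 709 (1996); G. M. Graf and A. Vaghi, Lett. Math. Phys. **79**, 17 (2007); J.-M. Combes, F. Germinet, and A. Klein, J. Stat. Phys. **135**, 201 (2009).

[19] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[20] B. Simon and T. Spencer, Commun. Math. Phys. **125**, 113 (1989); V. Jakšić and S. Molchanov, Rev. Math. Phys. **11**, 103 (1999).

[21] V. Chulaevsky and Y. Suhov, *Multi-scale Analysis for Random Quantum Systems with Interaction* (Birkhäuser, 2014).
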